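\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P_0}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\title{Universal Inference on networks:\\ validity for every model and optimal growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Choosing a random graph model from one observed network calls for tests with finite-sample guarantees. Yanchenko, Williams and Martin (2026) split the edges into two dependent networks, and state that the resulting likelihood ratio is an e-value if the maximum likelihood fit reproduces the number of edges. We remove this assumption by a coupling argument, which also repairs a gap in their proof. The statistic is an e-value for maximum likelihood over any alternative model, and for penalized, least squares, spectral and padded estimators. For arbitrary estimators a correction is needed, and we find the best constant factor per edge. We then show that edge sampling need not lose evidence to first order. For stochastic, degree-corrected and popularity-adjusted block model nulls, we construct a polynomial-time e-value that attains the optimal growth rate against sparse low-rank alternatives. The degree may diverge arbitrarily slowly, and this condition is necessary. The earlier growth results needed degrees larger than $\sqrt n\log n$ and did not reach the optimal constant.
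\end{abstract}

\section{Introduction}

A network can usually be described by several competing models, and the conclusions of an analysis depend on which is used. Common candidates are the stochastic block model \citep{hll}, its degree-corrected \citep{kn} and popularity-adjusted \citep{sc} extensions, and random dot product graphs. Deciding whether the larger of two models is needed leads to tests such as
$$
H_0:\text{degree-corrected block model vs. }H_1:\text{random dot product graph.}
$$
Such null hypotheses have unknown labels and a number of parameters that grows with the number of nodes $n$, so exact calibration is difficult.

Most available guarantees are asymptotic. Cross-validation \citep{llz,ww} applies to many models, but its theory addresses underfitting and not the type I error. \citet{clm} estimate the number of communities consistently whenever the degree diverges. Their criterion is specific to the stochastic block model and involves a sum over all labelings. On the finite-sample side, \citet{ggg} study growth-optimal e-values for maximum entropy models, whose sufficient statistics are specified in advance.

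The closest work is \citet{ywm}, henceforth YWM. They divide the edges at random between two networks and apply Universal Inference \citep{wrb}, although the two networks are dependent. Their main theorem states that the resulting statistic is an e-value, provided that the alternative is fitted by exact maximum likelihood and that the fitted probabilities add up to the observed number of edges (their assumption A1). They also obtain exponential growth in three testing problems when the degree is much larger than $\sqrt n\log n$. They leave several questions open. They do not know whether A1 holds for random dot product graphs. Their statistic has expected logarithm $-\infty$, and they ask what happens if the estimate is padded away from zero. They also have no growth result for testing a stochastic block model against a degree-corrected one.

In this work we prove the validity theorem without A1 and for a much larger class of estimators (Theorem \ref{thm:valid}). A new proof is needed even for the original statement, because the conditional bound used by YWM can fail. We also give a sharp correction that covers every estimator (Theorem \ref{thm:any}). The freedom to regularize then yields a polynomial-time e-value with the optimal growth rate, for every null model considered by YWM and for any diverging degree (Theorems \ref{thm:growth} and \ref{thm:limit}). Finally, we obtain exponential growth for general low-rank nulls (Theorem \ref{thm:rank}).

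Section \ref{sec:back} fixes notation and Section \ref{sec:method} describes the statistics. The results are stated in Section \ref{sec:theory}, and Section \ref{sec:conc} lists what remains open. Proofs are in the Supplemental Materials.

\section{Background}\label{sec:back}

\subsection{Notation}
A network is a symmetric $n\times n$ binary matrix with zero diagonal. For a symmetric $P\in[0,1]^{n\times n}$, we write $A\sim P$ if the $A_{ij}$, $i<j$, are independent $\mathsf{Bernoulli}(P_{ij})$, and we denote this law by $\Prob_P$. The diagonal of $P$ does not affect the law. We write $J$ for the matrix of ones and $|X|=\sum_{i<j}X_{ij}$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. With $0^0=1$ and $0\log0=0$, the Poisson likelihood and divergence are
$$
\cL(Q\mid X)=\prod_{i<j}e^{-Q_{ij}}Q_{ij}^{X_{ij}},\qquad
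D(P\|Q)=\frac12\sum_{i,j}\Big(P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big).
$$
The letter $C$ denotes constants that depend only on the number of blocks $K$ and the rank bound $r$ introduced below.

\subsection{Random graph models}
Let $c\in\{1,\dots,K\}^n$ be a labeling, with empty blocks allowed. The stochastic block model (SBM), degree-corrected block model (DCBM) and popularity-adjusted block model (PABM) consist of the matrices
$$
Q_{ij}=B_{c_ic_j},\qquad Q_{ij}=\psi_iB_{c_ic_j}\psi_j,\qquad Q_{ij}=\lambda_{ic_j}\lambda_{jc_i},
$$
respectively, with arbitrary labels, non-negative parameters and symmetric $B$. For $K=1$, the first two are the Erd\H os--R\'enyi (ER) and Chung--Lu models. A \emph{block-model null} is a set $\cP=\cM\cap[0,1]^{n\times n}$, where $\cM$ is one of these models. All of them have rank at most $K^2$. Random dot product graphs and mixed-membership models are further examples of bounded rank.

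\subsection{Universal Inference}
An e-value for a set $\cP$ of probability matrices is a statistic $E\geq0$, possibly randomized, with $\E_PE\leq1$ for every $P\in\cP$. Rejecting when $E\geq1/\alpha$ gives a test of level $\alpha$, and an average of e-values is an e-value. E-values are compared through their growth $\E_P\log E$ under the alternative \citep{ghk}. For any law $\Prob$ of the network, Jensen's inequality gives the standard bound
\begin{equation}\label{eq:jensen}
\E_{\Prob}\log E\leq\KL(\Prob\|\Prob_Q)\qquad\text{for every }Q\in\cP .
\end{equation}
\citet{wrb} obtain an e-value by fitting the alternative on one sample, evaluating its likelihood on an independent sample, and dividing by the maximal null likelihood of the latter. They point out that any upper bound on this maximum may be used in its place.

\section{Methodology}\label{sec:method}

\subsection{Procedure}\label{sec:steps}
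The following is the procedure of YWM, except that the estimator and the denominator are left free. Fix $\gamma\in(0,1)$ and put $\eta=1-\gamma$.

\paragraph{Step 1: Split the edges.} Independently send each edge of $A$ to $Z$ with probability $\gamma$, and otherwise to $Y$. If $A\sim P$, the pairs $(Y_{ij},Z_{ij})$ are independent, and equal $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $\eta P_{ij}$, $\gamma P_{ij}$ and $1-P_{ij}$.

\paragraph{Step 2: Fit the alternative.} Compute a non-negative estimate $\hat P(Y)$ of $\eta P$. The map $\hat P$ need only be defined on some set $\mathcal Y$ of networks, such as those for which a maximizer exists.

\paragraph{Step 3: Bound the null likelihood.} Compute any $L_0$ satisfying
\begin{equation}\label{eq:L0}
L_0\geq\sup_{Q\in\cP}\cL(\gamma Q\mid Z).
\end{equation}
YWM take $L_0=\sup_{Q\in\cP}\cL(Q\mid Z)$, and their proof also uses \eqref{eq:L0}. It holds for their choice whenever $\gamma\cP\subseteq\cP$, as in all the models named above.

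\paragraph{Step 4: Form the ratio.} Set
\begin{equation}\label{eq:E}
E=\cL\big(\tfrac\gamma\eta\hat P(Y)\mid Z\big)\big/L_0,
\end{equation}
with $E=0$ if $Y\notin\mathcal Y$ or if the numerator vanishes.

\subsection{Example: block-model null hypotheses}\label{sec:cert}
For a block-model null, the supremum in \eqref{eq:L0} ranges over $K^n$ labelings. Plugging in estimated labels does not guarantee \eqref{eq:L0}. We instead search a list of polynomial length and add a computable bound on what the list can miss.

For a symmetric non-negative matrix $X$ and a labeling $c$, let $n_k$ be the block sizes and put
$$
x_{il}=\sum_{j:c_j=l}X_{ij},\qquad x_i=\sum_lx_{il},\qquad m_{kl}=\sum_{i:c_i=k}x_{il},\qquad m_k=\sum_lm_{kl}.
$$
For $c_i=k$ and $c_j=l$, and with $0/0=0$, define $Q^c_{ij}(X)$ as
\begin{equation}\label{eq:fits}
\frac{m_{kl}}{n_kn_l}\ \ \text{(SBM)},\qquad
\frac{x_ix_jm_{kl}}{m_km_l}\ \ \text{(DCBM)},\qquad
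\frac{x_{il}x_{jk}}{m_{kl}}\ \ \text{(PABM)}.
\end{equation}
These are the usual fits \citep{kn,sc}. The matrix $Q^c(X)$ has the same sufficient statistics as $X$, and in particular the same total. It therefore maximizes $\frac12\sum_{i,j}(X_{ij}\log Q_{ij}-Q_{ij})$ over the $Q\in\cM$ with labels $c$. Call the maximum $F(c;X)$.

Fix a rank $r\leq n$ and a density $\varrho\in(0,1]$, and let $d=n\varrho$. Obtain $Z^\circ$ from $Z$ by deleting all edges at nodes of degree greater than $4d$. Let $(\sigma_s,v_s)$, $s\leq r$, be its orthonormal eigenpairs with the largest $|\sigma_s|$. Round $n|\sigma_s|^{1/2}v_s$ to the nearest integer vector $h_s$, and set
\begin{gather*}
W=n^{-2}\sum_{s\leq r}\operatorname{sign}(\sigma_s)h_sh_s^\top,\\
\delta=\frac{2}{nd}\big(n\|Z^\circ-W\|+\|Z-Z^\circ\|_1\big),\qquad
V=1+\frac1{nd^2}\sum_i\Big(\sum_jZ_{ij}\Big)^2 .
\end{gather*}
The \emph{signature} of $c$ consists of the integers $n_k$ and $\sum_{i:c_i=k}h_{si}$, for $k\leq K$ and $s\leq r$. Let $\mathcal C$ contain one labeling for each signature that occurs, and define
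\begin{equation}\label{eq:cert}
\log L_0=\max_{c\in\mathcal C}F(c;Z)+4K^2nd\,\delta^{2/3}V^{1/3}+\frac n2 .
\end{equation}
Optimizing over partitions through a low-rank approximation is an idea of \citet{fk}, and \citet{llv16} use such approximations to optimize block-model likelihoods. The additional terms in \eqref{eq:cert} make \eqref{eq:L0} hold for every $Z$.

\subsection{Hyper-parameter selection}\label{sec:tune}
Only $Z$ contributes evidence, so we give it almost all of the edges and regularize the fit on $Y$. For $d=n\varrho\geq8$, put $\eta=d^{-1/3}$ and $b=\eta\varrho$, and let
\begin{equation}\label{eq:est}
\hat M=\arg\min_{M}\Big\{\tfrac12\|Y-M\|_F^2+C_0\sqrt{nb}\,\|M\|_*\Big\},\qquad \hat P=\hat M+\eta bJ .
\end{equation}
The minimum is over symmetric matrices with entries in $[0,b]$, and $C_0$ is the absolute constant in Lemma \ref{lem:trim}. Validity does not depend on the value of $C_0$. Write $E_\varrho$ for the resulting statistic \eqref{eq:E}. Since the density is unknown, we report the average $\bar E$ of $E_\varrho$ over all $\varrho\in\{1,\frac12,\frac14,\dots\}$ with $n\varrho\geq8$.

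\section{Theoretical results}\label{sec:theory}

We start with validity. The following property of the estimator replaces assumption A1 of YWM.

\begin{definition}\label{def:nr}
An estimator $\hat P$ is \emph{non-reversing} if, for all distinct $y,y'\in\mathcal Y$, there is at least one pair $i<j$ with $y_{ij}\neq y'_{ij}$ and
$$
(y_{ij}-y'_{ij})\{\hat P_{ij}(y)-\hat P_{ij}(y')\}\geq0 .
$$
\end{definition}

\noindent
That is, when a network is edited, the estimate must not move against every one of the edits. This is the $P_0$-function condition of \citet{mr}, restricted to binary vectors.

\begin{theorem}\label{thm:valid}
Let $n\geq2$, $\gamma\in(0,1)$ and $\cP$ be arbitrary. If $\hat P$ is non-reversing, then the statistic of Section \ref{sec:steps} satisfies
$$
\sup_{P\in\cP}\E_PE\leq1 .
$$
\end{theorem}

\noindent
The condition is automatic for estimators that optimize a criterion which is linear in the data.

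\begin{proposition}\label{prop:M}
Let $\Theta$ be any set, and let $u_{ij}:\Theta\to[-\infty,\infty)$ and $g:\Theta\to\mathbb R$ be any functions. Suppose that, for each $y\in\mathcal Y$, $\hat\theta(y)$ maximizes
$$
\sum_{i<j:\,y_{ij}=1}u_{ij}(\theta)-g(\theta)
$$
and the maximum is finite. If the functions $\varphi_{ij}\geq0$ are non-decreasing, then $\hat P_{ij}(y)=\varphi_{ij}\{u_{ij}(\hat\theta(y))\}$ is non-reversing.
\end{proposition}

\noindent
Taking $u_{ij}=\log P_{ij}(\theta)$ gives the Poisson likelihood, and taking $\theta=M$ with $u_{ij}=2M_{ij}$ gives least squares. Markov's inequality then yields the following.

\begin{corollary}\label{cor:valid}
Let $\hat P$ be a Poisson maximum likelihood or least squares estimator over any model, with any fixed penalty and any rule for breaking ties. It may be followed by any fixed non-decreasing, non-negative transformation of the entries. Then $E$ is an e-value, and $\Prob_P(E\geq1/\alpha)\leq\alpha$ for all $P\in\cP$ and $\alpha\in(0,1)$.
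\end{corollary}

\noindent
Thus Theorem 1 of YWM holds without A1 and without nested hypotheses. In particular, it holds for random dot product graphs. The corollary also covers padded estimates, truncated eigendecompositions clipped to $[0,1]$, and the estimator \eqref{eq:est}.

The proof differs from that of YWM, who argue that $R=\cL(\frac\gamma\eta\hat P(Y)\mid Z)/\cL(\gamma P\mid Z)$ satisfies $\E(R\mid Y)\leq1$. Their Section S2 treats a maximizer of the Poisson likelihood of $Y$ as giving a maximizer for the complement of $Y$. The Poisson likelihood lacks this symmetry, and the conditional bound can fail. Take $n=3$, $\gamma=\frac12$ and edge probabilities $(\frac12,\frac12,\frac1{10})$, and fit the model consisting of all multiples of $P$. At $Y=(0,0,1)$ the maximum likelihood estimate is $(\frac5{11},\frac5{11},\frac1{11})$, which satisfies A1. Given this $Y$, the first two entries of $Z$ are independent $\mathsf{Bernoulli}(\frac13)$ and the third is zero, so
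$$
\E(R\mid Y)=e^{-9/20}(14/11)^2>1.03 .
$$
We therefore control the sum over all values of $Y$ at once, by representing its terms as probabilities of disjoint events. The use of unique solutions to make such events disjoint is familiar from coherency conditions for simultaneous discrete choice models \citep{glm,tamer}.

With independent splits, every estimator gives an e-value. With edge sampling this is false, even for estimators that reproduce the number of edges.

\begin{proposition}\label{prop:fail}
Fix $\gamma$ and let $A\sim\varrho_nJ$, where $\varrho_n\leq\frac12$ and $n\varrho_n\to\infty$. Put $N=\binom n2$ and $\hat P_{ij}(y)=(1-y_{ij})|y|/(N-|y|)$ for $|y|<N$, so that $|\hat P(y)|=|y|$. Let $L_0$ be the maximal ER likelihood. Then $E\to\infty$ in probability, although the ER null is true.
\end{proposition}

\noindent
One remedy is to switch to the exact conditional likelihood of $Z$ given $Y$, as in data fission \citep{ldwr}. The next result keeps the Poisson statistic and its closed-form fits. It applies, for example, to a numerator based on spectral clustering, as in the experiments of YWM.

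\begin{theorem}\label{thm:any}
Let $\kappa=e^{\eta}-e\eta\in(0,1)$. For every $n$, every $\cP$ and every estimator $\hat P$, the statistic $\kappa^{|Z|}E$ is an e-value. For each $\gamma$ and $n\geq2$, this statement fails if $\kappa$ is replaced by a larger number.
\end{theorem}

\noindent
We turn to growth under the alternative, for which we need one assumption.

\begin{assumption}\label{a:P}
$A\sim P$, where $P$ has rank at most $r$ and entries in $[0,\varrho]$, with $\varrho\leq1$ and $d=n\varrho\geq8$.
\end{assumption}

\noindent
We impose no lower bound on the probabilities or the community sizes, and no identifiability condition. For a block-model null, define $D_*=\min_{Q\in\cM}D(P\|Q)$. Comparison with $Q=\varrho J$ shows that $D_*\leq nd/2$.

\begin{theorem}\label{thm:growth}
Let $\cP$ be a block-model null, and construct $\bar E$ from \eqref{eq:cert} and \eqref{eq:est}. Then $\bar E$ is an e-value for every $n\geq8$, and it is computable in time $n^{O(rK)}$. Under Assumption \ref{a:P},
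$$
\E_P\,(D_*-\log\bar E)_+\leq Cnd^{2/3}.
$$
\end{theorem}

\noindent
In particular $\E_P\log\bar E\geq D_*-Cnd^{2/3}$, so padding gives a growing expected logarithm at no cost in validity. The proof never identifies the labels fitted under a misspecified null, which was the obstacle noted by YWM. It controls the profile likelihood uniformly over labelings, in the spirit of \citet{bc}. Next we show that neither the leading term nor the requirement $d\to\infty$ can be improved.

\begin{theorem}\label{thm:limit}
(a) Under Assumption \ref{a:P} with $\varrho\leq2^{-16}$, every e-value $E'$ for a block-model null satisfies $\E_P\log E'\leq D_*+Cnd\varrho^{1/4}$.

(b) Fix $d\geq8$ and let $\cP$ be the ER null. There is $\epsilon>0$ such that, for all large $n$ and every e-value $E'$, some two-block SBM $P$ with entries at most $d/n$ has $\E_P\log E'\leq D_*-\epsilon nd$.
\end{theorem}

\begin{corollary}\label{cor:opt}
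In the setting of Theorem \ref{thm:growth}, fix $r$ and $K$. Suppose that $d\to\infty$ and $\liminf D_*/(nd)>0$. Then $\Prob_P\{\log\bar E>(1-\epsilon)D_*\}\to1$ for every $\epsilon>0$. If also $\varrho\to0$, then
$$
\E_P\Big|\frac{\log\bar E}{D_*}-1\Big|\to0
\qquad\text{and}\qquad
\frac{\E_P\log\bar E}{\sup_{E'}\E_P\log E'}\to1,
$$
where the supremum is over all e-values for $\cP$, including those built with knowledge of $P$.
\end{corollary}

\noindent
The first claim is Markov's inequality. The others follow from Theorems \ref{thm:growth} and \ref{thm:limit}(a) and the identity $|x|=x+2(-x)_+$. For comparison, Theorems 2--4 of YWM give $\log E>\epsilon nd$ for some $\epsilon>0$, under the condition $d/(\sqrt n\log n)\to\infty$. Their proofs also use a separation of order $nd$, since they treat a normalized Hellinger distance as a positive constant. The separation is easy to check.

\begin{proposition}\label{prop:sep}
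Under Assumption \ref{a:P}, each of the following implies $\liminf D_*/(nd)>0$.
\begin{enumerate}
\item[(i)] $\liminf\,\inf_{Q\in\cM}\|P-Q\|_1/(nd)>0$.
\item[(ii)] $\cM$ is the $K$-block SBM, and the empirical distribution of the numbers $\sum_jP_{ij}/d$ converges to a law with more than $K$ support points.
\item[(iii)] $P_{ij}=\varrho S_{z_iz_j}$, where $S$ is a fixed $m\times m$ matrix that is not of the null form on $m$ nodes, and each type in $\{1,\dots,m\}$ is taken by at least $\pi n$ of the $z_i$, for a fixed $\pi>0$.
\end{enumerate}
\end{proposition}

\noindent
Case (ii) covers SBM versus DCBM with continuously distributed degree parameters. Case (iii) covers $K$ versus $K+1$ communities. It also covers SBM versus DCBM and DCBM versus PABM when there are finitely many node types. Our last result goes beyond block-model nulls, but makes no claim about computing time.

\begin{theorem}\label{thm:rank}
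Let $\cP$ be any non-empty set of probability matrices of rank at most $r$ that is closed under multiplication by numbers in $[0,1]$. Construct $\bar E$ from \eqref{eq:est}, with equality in \eqref{eq:L0}, and let $D^+=\inf_{Q\in\cP}D(P\|Q+J/n)$. Then $\bar E$ is an e-value, and under Assumption \ref{a:P},
$$
\E_P\,(D^+-\log\bar E)_+\leq Cnd^{2/3}\log d .
$$
\end{theorem}

\noindent
By inequality \eqref{eq:pinsker} below, $D^+$ is at least of order $nd$ whenever $d\to\infty$ and the $\ell_1$ distance from $P$ to $\cP$ is of order $nd$. This gives finite-sample tests with exponential growth for the dimension of a random dot product graph, and for the number of mixed-membership communities.

\section{Conclusion}\label{sec:conc}
The dependence created by edge sampling does not harm validity as long as the estimator is non-reversing. This permits regularized estimators, and with them the optimal first-order growth in sparse networks.

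Some questions remain. The shortfall in Theorem \ref{thm:growth} is of order $nd^{2/3}$, and we do not claim that this order is best possible. In dense networks the lower bound $D_*$ still applies, but the Bernoulli divergence is larger and we do not claim the optimal constant. Finally, this study is theoretical. The exponent in the running time is large and the constants in \eqref{eq:cert} are conservative, so a practical implementation would need a sharper bound on the null likelihood.

\clearpage
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}
\begin{center}{\Large Supplemental Materials}\end{center}

\section{Proofs of Theorem \ref{thm:valid} and Proposition \ref{prop:M}}

\subsection*{Main proof}
The theorem rests on the following inequality.

\begin{lemma}\label{lem:couple}
Let $T$ be non-reversing on $\mathcal Y$, and let $\pi_{ij}:[0,\infty)\to[0,1]$ be non-increasing functions. Then
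$$
\sum_{y\in\mathcal Y}\ \prod_{i<j}\pi_{ij}(T_{ij}(y))^{y_{ij}}\{1-\pi_{ij}(T_{ij}(y))\}^{1-y_{ij}}\leq1 .
$$
\end{lemma}

Fix $P\in\cP$ and let $T=\frac\gamma\eta\hat P$. Almost surely $\cL(\gamma P\mid Z)>0$. On the event $Y=y\in\mathcal Y$, \eqref{eq:L0} gives $E\leq\cL(T(y)\mid Z)/\cL(\gamma P\mid Z)$. For fixed $y$, this bound times the indicator of $Y=y$ is a product of independent factors, one for each pair. Using the three probabilities in Step 1, we find for every $\tau\in(0,1]$ that
\begin{equation}\label{eq:basic}
\E_P\big[\tau^{|Z|}E\,\one\{Y=y\}\big]\leq\prod_{i<j}e^{\gamma P_{ij}-T_{ij}(y)}(\eta P_{ij})^{y_{ij}}\{1-P_{ij}+\tau T_{ij}(y)\}^{1-y_{ij}} .
\end{equation}
If $P_{ij}=0$, the exact factor lacks the term $\tau T_{ij}(y)$, so the inequality still holds.

Take $\tau=1$ and define
$$
\pi_{ij}(t)=\frac{\eta P_{ij}}{1-\gamma P_{ij}+t},\qquad\text{so that}\qquad
1-\pi_{ij}(t)=\frac{1-P_{ij}+t}{1-\gamma P_{ij}+t}.
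$$
The denominator is positive and $\pi_{ij}$ is non-increasing. Since $e^{\gamma P_{ij}-t}\leq(1-\gamma P_{ij}+t)^{-1}$, the right side of \eqref{eq:basic} is at most the term indexed by $y$ in Lemma \ref{lem:couple}. Summing over $y\in\mathcal Y$ gives $\E_PE\leq1$. \qed

\subsection*{Proof of Lemma \ref{lem:couple}}
Let $U_{ij}$, $i<j$, be independent and uniform on $[0,1]$. The term indexed by $y$ is the probability of the event
$$
\Omega_y=\big\{y_{ij}=\one\{U_{ij}<\pi_{ij}(T_{ij}(y))\}\text{ for all }i<j\big\}.
$$
Suppose that $\Omega_y$ and $\Omega_{y'}$ both occur, with $y\neq y'$. If $y_{ij}=1$ and $y'_{ij}=0$, then
$$
\pi_{ij}(T_{ij}(y'))\leq U_{ij}<\pi_{ij}(T_{ij}(y)),
$$
which forces $T_{ij}(y)<T_{ij}(y')$. In the same way, $y_{ij}=0$ and $y'_{ij}=1$ force $T_{ij}(y)>T_{ij}(y')$. Hence $(y_{ij}-y'_{ij})\{T_{ij}(y)-T_{ij}(y')\}<0$ wherever $y$ and $y'$ differ, contrary to Definition \ref{def:nr}. The events $\Omega_y$ are therefore disjoint. \qed

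\subsection*{Proof of Proposition \ref{prop:M}}
Identify networks with their edge sets, and write $\Phi(y,\theta)$ for the criterion. Suppose that $y\neq y'$ violate Definition \ref{def:nr}, and let $\theta=\hat\theta(y)$ and $\theta'=\hat\theta(y')$. As $\varphi_{ij}$ is non-decreasing, $u_{ij}(\theta)<u_{ij}(\theta')$ on $y\setminus y'$, and $u_{ij}(\theta')<u_{ij}(\theta)$ on $y'\setminus y$. The maxima are finite, so $u_{ij}(\theta)$ is finite on $y$ and $u_{ij}(\theta')$ is finite on $y'$. By the strict inequalities, both are finite on $y\cup y'$. Therefore
\begin{multline*}
\Phi(y,\theta')-\Phi(y,\theta)+\Phi(y',\theta)-\Phi(y',\theta')\\
=\sum_{y\setminus y'}\{u_{ij}(\theta')-u_{ij}(\theta)\}+\sum_{y'\setminus y}\{u_{ij}(\theta)-u_{ij}(\theta')\}>0 .
\end{multline*}
The left side is at most zero by the optimality of $\theta$ and $\theta'$, a contradiction. \qed

\section{Proofs of Proposition \ref{prop:fail} and Theorem \ref{thm:any}}

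\subsection*{Proof of Proposition \ref{prop:fail}}
With probability tending to one, $0<|Y|<N$ and $|Z|>0$. Let $m=\gamma|Y|/\eta$. Every edge of $Z$ is a non-edge of $Y$, and $L_0=e^{-|Z|}(|Z|/N)^{|Z|}$. Hence
$$
\log E=|Z|\log\frac N{N-|Y|}-\Big(|Z|\log\frac{|Z|}m-|Z|+m\Big)\geq\frac{|Y||Z|}N-\frac{(|Z|-m)^2}m .
$$
The first term on the right is $(1+o_p(1))\gamma\eta N\varrho_n^2$, which diverges. The second is $O_p(1)$, because $|Z|-m$ has mean zero and variance $O(N\varrho_n)$, while $m=(1+o_p(1))\gamma N\varrho_n$. \qed

\subsection*{Proof of Theorem \ref{thm:any}}
Inequality \eqref{eq:basic} holds for every estimator. Take $\tau=\kappa$, bound each factor by its supremum over $T_{ij}(y)\geq0$, and sum over all networks $y$. This gives $\E_P[\kappa^{|Z|}E]\leq\prod_{i<j}f(P_{ij})$, where
$$
f(p)=e^{\gamma p}\Big\{\eta p+\sup_{t\geq0}e^{-t}(1-p+\kappa t)\Big\}.
$$
For $p\leq1-\kappa$ the supremum is attained at $t=0$, and $f(p)=e^{\gamma p}(1-\gamma p)\leq1$. For $p\in[1-\kappa,1]$ it is attained at $t=1-(1-p)/\kappa$, and
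$$
f(p)=\eta pe^{\gamma p}+\kappa\exp\{\gamma p+(1-p)/\kappa-1\}.
$$
This expression is convex in $p$. Since $f(1-\kappa)\leq1$ and $f(1)=e^\gamma(\eta+\kappa/e)=1$, we have $f\leq1$ on $[0,1]$.

For sharpness, take $\cP=\{J\}$, $L_0=\cL(\gamma J\mid Z)$ and $\hat P_{ij}(y)=\frac\eta\gamma(1-y_{ij})$. Then $Z_{ij}=1-Y_{ij}$, and $\tau^{|Z|}E$ is a product of independent factors. Each equals $e^\gamma$ with probability $\eta$, and $\tau e^{\gamma-1}/\gamma$ with probability $\gamma$. Its mean $e^\gamma(\eta+\tau/e)$ exceeds one when $\tau>\kappa$. \qed

\section{Proof of Theorem \ref{thm:growth}}\label{supp:growth}

\subsection*{Main proof}
There are at most $\log_2n$ grid values, so $\log\bar E\geq\log E_{\varrho'}-\log\log_2n$ for each grid value $\varrho'$. One of them lies in $[\varrho,2\varrho)$. We may thus assume that $\varrho$ is on the grid and work with $E_\varrho$. Write $\mu=\gamma P$, $T=\frac\gamma\eta\hat P(Y)$ and $\ell(Q)=\log\cL(Q\mid Z)$, and note that $\eta\leq\frac12$. Define
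$$
G(c;X)=\frac1{nd}\sum_{i,j}X_{ij}\log\frac{Q^c_{ij}(X)}\varrho .
$$
Because $Q^c(X)$ and $X$ have the same total,
\begin{align}
F(c;X)&=\frac{nd}2G(c;X)+\frac{\|X\|_1}2(\log\varrho-1),\label{eq:FG}\\
D(X\|Q^c(X))&=\frac12\sum_{i,j}X_{ij}\log\frac{X_{ij}}\varrho-\frac{nd}2G(c;X).\label{eq:DG}
\end{align}
Also $D_*=\min_cD(P\|Q^c(P))$ and $Q^c(\mu)=\gamma Q^c(P)$. We use three lemmas.

\begin{lemma}\label{lem:trim}
Let $X\sim M$, where $M$ has entries in $[0,b]$, $b\leq1$ and $a=nb\geq1$. Obtain $X^\circ$ by deleting all edges at nodes of degree greater than $4a$. For an absolute constant $C_0$,
$$
\E\|X-X^\circ\|_1\leq2n,\qquad\Prob(\|X^\circ-M\|>C_0\sqrt a)\leq2/a,\qquad\E\|X^\circ-M\|\leq C\sqrt a .
$$
\end{lemma}

\begin{lemma}\label{lem:num}
Under Assumption \ref{a:P}, the estimator \eqref{eq:est} satisfies $\E\{\ell(\mu)-\ell(T)\}_+\leq Cnd^{2/3}$.
\end{lemma}

\begin{lemma}\label{lem:cont}
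Let $X,X'$ be symmetric and non-negative, with row sums $x_i,x_i'$. Let $c,c'$ be labelings with the same block sizes and with block indicator vectors $\one_l,\one_l'$. Suppose that, for all $k,l$,
$$
\|X\one_l-X'\one'_l\|_1\leq nd\,\delta_0,\qquad|\one_k^\top X\one_l-\one_k'^\top X'\one'_l|\leq nd\,\delta_0,
$$
and let $V_0\geq1+(nd^2)^{-1}\sum_i\max(x_i,x'_i)^2$. Then
$$
|G(c;X)-G(c';X')|\leq8K^2\delta_0^{2/3}V_0^{1/3}.
$$
\end{lemma}

\paragraph{Validity.} By the definition of $\delta$, we have $|u^\top(Z-W)v|\leq nd\,\delta/2$ for all $u,v\in[-1,1]^n$. If $c$ and $c'$ have the same signature, then $W\one_l=W\one_l'$ and $\one_k^\top W\one_l=\one_k'^\top W\one_l'$. Lemma \ref{lem:cont} therefore applies with $X=X'=Z$, $\delta_0=\delta$ and $V_0=V$. With \eqref{eq:FG}, it shows that \eqref{eq:cert} is at least $\max_cF(c;Z)+n/2$, where the maximum is over all labelings. For $Q\in\cP$ with labels $c$,
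$$
\ell(\gamma Q)\leq F(c;Z)+\tfrac\gamma2\operatorname{tr}Q\leq F(c;Z)+n/2 .
$$
Thus \eqref{eq:L0} holds for every $Z$. By Corollary \ref{cor:valid}, each $E_\varrho$ is an e-value, and so is $\bar E$.

\paragraph{Growth.} Since $\mu$ has rank at most $r$, the rank-$r$ truncation of $Z^\circ$ is within $\|Z^\circ-\mu\|$ of $Z^\circ$ in spectral norm. The vector $|\sigma_s|^{1/2}v_s$ has length at most $\sqrt n$ and lies within $n^{-1/2}$ of $h_s/n$. Hence $\|Z^\circ-W\|\leq\|Z^\circ-\mu\|+3r$, and Lemma \ref{lem:trim} gives $\E\delta\leq Cd^{-1/2}$. Each degree in $Z$ has second moment at most $d^2+d$, so $\E V\leq3$. By H\"older's inequality,
\begin{equation}\label{eq:pen}
\E\,\delta^{2/3}V^{1/3}\leq Cd^{-1/3}.
\end{equation}
Next apply Lemma \ref{lem:cont} with $X=Z$, $X'=\mu$ and $c'=c$. We may take $nd\,\delta_0=n\|Z^\circ-\mu\|+\|Z-Z^\circ\|_1$ and $V_0=V+1$, neither of which depends on $c$. The same moment bounds give
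\begin{equation}\label{eq:unif}
\E\max_c|G(c;Z)-G(c;\mu)|\leq Cd^{-1/3}.
\end{equation}
Let $\zeta=\sum_{i<j}(Z_{ij}-\mu_{ij})\{1+\log(\mu_{ij}/\varrho)\}$, omitting the pairs with $\mu_{ij}=0$. As $x(1+\log x)^2\leq1$ on $(0,1]$, we have $\E\zeta^2\leq nd$, so $\E|\zeta|\leq n$. By \eqref{eq:FG}, for every $c$,
\begin{align*}
\ell(\mu)-F(c;Z)&=\zeta+\sum_{i<j}\mu_{ij}\log\frac{\mu_{ij}}\varrho-\frac{nd}2G(c;Z)\\
&\geq\zeta+\gamma D_*-\frac{nd}2|G(c;Z)-G(c;\mu)| .
\end{align*}
The inequality uses \eqref{eq:DG} for $X=\mu$, together with $\mu_{ii}\log(\mu_{ii}/\varrho)\leq0$. Consequently
\begin{multline*}
D_*-\log E_\varrho\leq\eta D_*+\{\ell(\mu)-\ell(T)\}_++|\zeta|\\
+\frac{nd}2\max_c|G(c;Z)-G(c;\mu)|+4K^2nd\,\delta^{2/3}V^{1/3}+\frac n2 .
\end{multline*}
Every term on the right is non-negative. Each has mean at most $Cnd^{2/3}$, by $D_*\leq nd/2$, Lemma \ref{lem:num}, \eqref{eq:pen} and \eqref{eq:unif}.

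\paragraph{Running time.} We have $|h_{si}|\leq n^{3/2}+1$, so the labelings of the first $i$ nodes have $n^{O(rK)}$ possible signatures. Store one partial labeling for each. Extend every stored labeling in $K$ ways, discard repeated signatures, and continue. After $n$ rounds this produces $\mathcal C$. The remaining work consists of an eigendecomposition, the strongly convex program \eqref{eq:est}, and evaluations of \eqref{eq:fits}.

Finite precision does not affect the conclusions. The validity argument allows any integer vectors $h_s$ and any upper bound on $\delta$, and the growth argument tolerates an additional error $O(1)$ in $\|Z^\circ-W\|$. If $\hat M$ is replaced by a feasible matrix within Frobenius distance one, the proof of Lemma \ref{lem:num} is unchanged from \eqref{eq:frob} onward. Multiplying $E_\varrho$ by $\kappa^{|Z|}$ then gives exact validity by Theorem \ref{thm:any}. The expected cost is at most $Cnd^{2/3}$, since $\log(1/\kappa)\leq C\eta$ for $\eta\leq\frac12$. \qed

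\subsection*{Proof of lemmas}

\noindent\textbf{Lemma \ref{lem:trim}.} We use Theorem 2.1 of \citet{llv17}, which states the following for a graph $X$ with independent edges and $a_0=n\max_{i,j}\E X_{ij}$. With probability at least $1-1/n$, every graph $X'$ obtained by reducing the weights of the edges at a set of at most $10n/a_0$ nodes satisfies $\|X'-\E X\|\leq C(\sqrt{a_0}+\sqrt{a'})$. Here $a'$ is the maximal degree of $X'$ and $C$ is absolute.

The degree $x_i$ satisfies $\E e^{x_i}\leq e^{(e-1)a}\leq e^{2a}$. Hence $\Prob(x_i>4a)\leq e^{-2a}$. Since $xe^{-x}$ decreases for $x\geq1$, also $\E[x_i\one\{x_i>4a\}]\leq4ae^{-2a}\leq1$. The first claim follows from $\|X-X^\circ\|_1\leq2\sum_ix_i\one\{x_i>4a\}$. By Markov's inequality, more than $10n/a$ nodes are trimmed with probability at most $ae^{-2a}/10\leq1/a$. The cited theorem now gives the second claim, because $a_0\leq a\leq n$, $a'\leq4a$ and $\|\E X-M\|\leq1$. The third follows since $\|X^\circ-M\|\leq5a$ always. \qed

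\medskip
\noindent\textbf{Lemma \ref{lem:num}.} The first step is the standard nuclear norm argument \citep{nw}, with the trimmed edges treated separately. Put $M=\eta P$, $a=nb=d^{2/3}$, $\lambda=C_0\sqrt a$ and $\Delta=\hat M-M$. Since $M$ is feasible in \eqref{eq:est},
$$
\tfrac12\|\Delta\|_F^2\leq\langle Y-M,\Delta\rangle+\lambda(\|M\|_*-\|M+\Delta\|_*).
$$
Let $\Pi$ be the projection onto the kernel of $M$, and put $\Delta''=\Pi\Delta\Pi$ and $\Delta'=\Delta-\Delta''$. Then $\Delta'$ has rank at most $2r$, $\|\Delta'\|_F\leq\|\Delta\|_F$, and $\|M+\Delta''\|_*=\|M\|_*+\|\Delta''\|_*$. It follows that
$$
\|\Delta\|_*+\|M\|_*-\|M+\Delta\|_*\leq2\|\Delta'\|_*\leq2\sqrt{2r}\|\Delta\|_F .
$$
Define $Y^\circ$ as in Lemma \ref{lem:trim}. On the event $\|Y^\circ-M\|\leq\lambda$ we have $\langle Y-M,\Delta\rangle\leq\lambda\|\Delta\|_*+b\|Y-Y^\circ\|_1$, and therefore
$$
\|\Delta\|_F^2\leq32r\lambda^2+4b\|Y-Y^\circ\|_1 .
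$$
Off this event, $\|\Delta\|_F^2\leq a^2$. Lemma \ref{lem:trim} gives
\begin{equation}\label{eq:frob}
\E\|\Delta\|_F^2\leq Ca .
\end{equation}
Now $T-\mu=\frac\gamma\eta\Delta+\gamma\eta\varrho J$, so $\E\|T-\mu\|_F^2\leq Cd^{4/3}$. Moreover $T_{ij}\geq\eta\varrho/2=d^{2/3}/(2n)$. From $\log x\leq x-1$,
$$
\{\ell(\mu)-\ell(T)\}_+\leq\sum_{i<j}\Big(\frac{Z_{ij}}{T_{ij}}+1\Big)|T_{ij}-\mu_{ij}| .
$$
The matrix $T$ is a function of $Y$, and
$$
\E(Z_{ij}\mid Y)\leq\frac{\mu_{ij}}{1-\eta P_{ij}}\leq2T_{ij}+2|T_{ij}-\mu_{ij}| .
$$
The conditional mean of the sum is thus at most $3n\|T-\mu\|_F+4nd^{-2/3}\|T-\mu\|_F^2$, whose mean is at most $Cnd^{2/3}$. \qed

\medskip
\noindent\textbf{Lemma \ref{lem:cont}.} Put $u_{il}=x_{il}/d$, $u_i=x_i/d$, $w_{kl}=m_{kl}/(nd)$, $w_k=m_k/(nd)$ and $\nu_k=n_k/n$. With $\phi(x)=x\log x$, substitution of \eqref{eq:fits} shows that $G(c;X)$ equals
\begin{align*}
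&\textstyle\sum_{k,l}\phi(w_{kl})-2\sum_kw_k\log\nu_k&&\text{(SBM)},\\
&\textstyle\frac2n\sum_i\phi(u_i)+\sum_{k,l}\phi(w_{kl})-2\sum_k\phi(w_k)&&\text{(DCBM)},\\
&\textstyle\frac2n\sum_{i,l}\phi(u_{il})-\sum_{k,l}\phi(w_{kl})&&\text{(PABM)}.
\end{align*}
We have $\int_0^1|1+\log t|^3dt\leq6/e+(1-1/e)<3$, and $(1+\log t)^3\leq4t$ for $t\geq1$. H\"older's inequality applied to $\int\phi'$ therefore gives
$$
|\phi(x)-\phi(x')|\leq\tfrac32|x-x'|^{2/3}\{1+\max(x,x')^2\}^{1/3}\qquad(x,x'\geq0).
$$
Let $\beta=\delta_0^{2/3}V_0^{1/3}$, and let primes refer to $(c',X')$. Averaging over $i$ and using H\"older's inequality again,
$$
\frac1n\sum_i|\phi(u_{il})-\phi(u'_{il})|\leq\tfrac32\beta,\qquad
\frac1n\sum_i|\phi(u_i)-\phi(u'_i)|\leq\tfrac32K\beta .
$$
By Cauchy--Schwarz, $w_{kl}\leq w_k\leq\{\nu_k(V_0-1)\}^{1/2}$, and likewise with primes. Also $|w_k-w_k'|\leq K\delta_0$. Hence
$$
|\phi(w_{kl})-\phi(w'_{kl})|\leq\tfrac32\beta,\qquad|\phi(w_k)-\phi(w'_k)|\leq\tfrac32K\beta .
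$$
For non-empty blocks, in addition,
$$
|w_k-w'_k|\log(1/\nu_k)\leq(K\delta_0)^{2/3}(\nu_kV_0)^{1/6}\log(1/\nu_k)\leq\tfrac6eK\beta .
$$
Adding these bounds gives at most $(\frac32+\frac{12}e)K^2\beta$, $\frac{15}2K^2\beta$ and $\frac92K^2\beta$ for the three models. \qed

\section{Proofs of Theorem \ref{thm:limit} and Proposition \ref{prop:sep}}

For $q<1$ we have $(1-p)\log\frac{1-p}{1-q}\leq q-p+\frac{(q-p)^2}{1-q}$. Hence, if all entries of $Q$ are at most $\frac12$,
\begin{equation}\label{eq:KL}
\KL(\Prob_P\|\Prob_Q)\leq D(P\|Q)+\|P-Q\|_F^2 .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:limit}(a)}
Let $c$ attain $D_*$. Put $\epsilon=\varrho^{3/8}$, $P'=P+\epsilon\varrho J$ and $Q=Q^c(P')$. The entries of $P'$ lie in $[\epsilon\varrho,2\varrho]$. By \eqref{eq:fits}, those of $Q$ are positive and at most $q=8\varrho/\epsilon^2=8\varrho^{1/4}\leq\frac12$. Thus $Q\in\cP$, and
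$$
\|P-Q\|_F^2\leq q(\|P\|_1+\|Q\|_1)\leq3qnd .
$$
Using $\log x\leq x$,
$$
\sum_{i,j}P_{ij}\log\frac{Q_{ij}}\varrho=nd\,G(c;P')-\epsilon\varrho\sum_{i,j}\log\frac{Q_{ij}}\varrho\geq nd\,G(c;P')-2\epsilon nd .
$$
Since $\|Q\|_1-\|P\|_1=\epsilon nd$, identity \eqref{eq:DG} yields
$$
D(P\|Q)\leq D_*+\frac{nd}2\{G(c;P)-G(c;P')\}+\frac32\epsilon nd\leq D_*+Cnd\,\epsilon^{2/3}.
$$
The last step is Lemma \ref{lem:cont} with $\delta_0=\epsilon$ and $V_0=5$. As $\epsilon^{2/3}=\varrho^{1/4}$, the claim follows from \eqref{eq:jensen} and \eqref{eq:KL}. \qed

\subsection*{Proof of Theorem \ref{thm:limit}(b)}
Let $\varrho=d/n$ and let $c$ be uniform on $\{-1,1\}^n$. Put $P^c=\frac\varrho2(J+\frac12cc^\top)$ and $Q=\frac\varrho2J$. Write $\bar p$ for the average entry of $P^c$ and $\bar c$ for the average label. Then
$$
D(P^c\|Q)-D_*(P^c)=D(\bar pJ\|Q)\leq nd\,\bar c^{\,4}/16,
$$
which has mean $O(1/n)$. Also $\|P^c-Q\|_F^2=d^2/16$. Apply \eqref{eq:jensen} to the mixture $\bar\Prob=\E_c\Prob_{P^c}$, and then use \eqref{eq:KL}:
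\begin{align*}
\E_c\E_{P^c}\log E'\leq\KL(\bar\Prob\|\Prob_Q)&=\E_c\KL(\Prob_{P^c}\|\Prob_Q)-I(c;A)\\
&\leq\E_cD_*(P^c)+O(1)-I(c;A),
\end{align*}
where $I$ denotes mutual information.

Let $\xi_i$ be the label of the first neighbor of $i$ among $1,\dots,i-1$, with $\xi_i=0$ if there is none. Since the labels are independent,
$$
I(c;A)=\sum_iI(c_i;A,c_1,\dots,c_{i-1})\geq\sum_iI(c_i;\xi_i).
$$
Given $c_i$, the pairs $(c_j,A_{ij})$, $j<i$, are independent. Each has $A_{ij}=1$ with probability $\varrho/2$, and in that case $c_j=c_i$ with probability $\frac34$. Therefore $I(c_i;\xi_i)=\iota\{1-(1-\varrho/2)^{i-1}\}$, where $\iota=\frac34\log\frac32+\frac14\log\frac12>0$. It follows that $I(c;A)\geq\iota\lfloor n/2\rfloor(1-e^{-d/4})$. Some $c$ thus has $\E_{P^c}\log E'\leq D_*(P^c)-\epsilon nd$, with $\epsilon>0$ depending only on $d$. \qed

\subsection*{Proof of Proposition \ref{prop:sep}}
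(i) We have $2D(P\|Q)\geq\sum_{i,j}(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:pinsker}
D(P\|Q)\geq\frac{\|P-Q\|_1^2}{4(\|P\|_1+\|Q\|_1)}\geq\frac{\|P-Q\|_1^2}{8nd+4\|P-Q\|_1},
\end{equation}
and the last expression increases with $\|P-Q\|_1$.

(ii) The row sums of any $Q\in\cM$ take at most $K$ values. So $\|P-Q\|_1/(nd)$ is at least the Wasserstein-1 distance from the stated empirical distribution to the closed set of laws with at most $K$ support points. The empirical distributions are supported on $[0,1]$, so this distance has a positive limit. Now (i) applies.

(iii) Fix $Q\in\cM$. For each type $s$, choose a set $I_s$ of at least $\pi n/K$ nodes of that type that share a label under $Q$. Let $\bar Q_{st}$ be the average of $Q/\varrho$ over $I_s\times I_t$. Averaging the node parameters over each $I_s$ shows that $\bar Q$ has the null form on $m$ nodes. Drop the non-negative terms of $D(P\|Q)$ outside these rectangles, and use convexity inside them. This gives $D(P\|Q)\geq(\pi/K)^2nd\,D(S\|\bar Q)$. The minimum of $D(S\|\cdot)$ over matrices of the null form is attained by one of the fits \eqref{eq:fits}. It is positive because $S$ is not of that form. \qed

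\section{Proof of Theorem \ref{thm:rank}}

Validity follows from Corollary \ref{cor:valid}. For growth, we keep the reduction to $E_\varrho$ and the notation of Section \ref{supp:growth}. We bound the denominator by bracketing, as in \citet{ws}. Since $0\in\cP$, we have $D^+\leq D(P\|J/n)\leq Cnd\log d$.

\paragraph{Reduction to bounded total.} We have $\E e^{|Z|}\leq e^{(e-1)nd/2}$, so $\Prob(|Z|>nd)\leq e^{-nd/8}\leq e^{-n}$. Always $L_0\leq1$ and $T_{ij}\in[1/n,1]$, which gives $D^+-\log E_\varrho\leq Cn^2\log n$. The event $|Z|>nd$ therefore contributes at most $C$ to the expectation.

Suppose that $|Z|\leq nd$. If $\gamma|Q|>nd$, then shrinking $Q$ until $\gamma|Q|=nd$ does not decrease $\ell(\gamma Q)$. The supremum defining $L_0$ may thus be restricted to matrices with $\|Q\|_1\leq4nd+n\leq R$, where $R=5nd$.

\paragraph{Brackets.} For such a $Q$, take an Auerbach basis of its column space in the $\ell_1$ norm, that is, a basis of unit vectors whose coordinate functionals have norm one. This gives $Q=\sum_{s\leq r}u_sv_s^\top$ with $\|u_s\|_1\leq1$ and $\|v_s\|_1\leq R$. Let $\epsilon=d^{-2}$. Round the entries of $u_s$ toward zero to multiples of $\epsilon/n$, and those of $v_s$ toward zero to multiples of $\epsilon R/n$. Call the results $\tilde u_s$ and $\tilde v_s$.

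At most $\{2e(1+1/\epsilon)\}^n$ integer vectors have $\ell_1$ norm at most $n/\epsilon$. The rounded factors therefore divide the matrices into at most $\exp(Cn\log d)$ cells. Two matrices in one cell differ in entry $(i,j)$ by at most $2\Gamma_{ij}$, where
$$
\Gamma_{ij}=\sum_{s\leq r}\big\{(|\tilde u_{si}|+\epsilon/n)(|\tilde v_{sj}|+\epsilon R/n)-|\tilde u_{si}||\tilde v_{sj}|\big\},\qquad\|\Gamma\|_1\leq3r\epsilon R\leq Cn/d .
$$
Choose one member $Q'\in\cP$ of each cell, and put $U_{ij}=Q'_{ij}+2\Gamma_{ij}+1/n$ for $i<j$. Every $Q$ in the cell has $Q_{ij}\leq U_{ij}$ and $|U|-|Q|\leq Cn$, so $\ell(\gamma Q)\leq\ell(\gamma U)+Cn$.

The diagonal contributes at most $Cn\log d$ to $D(P\|Q'+J/n)$. Adding $2\Gamma$ lowers the off-diagonal part by at most $\sum_{i<j}P_{ij}\log(1+2n\Gamma_{ij})\leq2d\|\Gamma\|_1\leq Cn$. Hence
\begin{equation}\label{eq:br}
\ell(\mu)-\ell(\gamma U)\geq\gamma D^+-Cn\log d+\zeta'-\xi_U,
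\end{equation}
where, with $g_{ij}=\log(U_{ij}/\varrho)$,
$$
\zeta'=\sum_{i<j:\,P_{ij}>0}(Z_{ij}-\mu_{ij})\log\frac{P_{ij}}\varrho,\qquad\xi_U=\sum_{i<j}(Z_{ij}-\mu_{ij})g_{ij}.
$$

\paragraph{Fluctuations.} Since $x\log^2x\leq1$ on $(0,1]$, we have $\E|\zeta'|\leq\sqrt{nd}\leq n$. Let $t=d^{-1/2}\leq\frac12$. For $g\geq-\log d$,
$$
e^{tg}-1-tg\leq\tfrac12t^2g^2e^{g_+/2}\leq\tfrac12t^2(\log^2d+3e^g).
$$
As $g_{ij}\geq-\log d$, $\mu_{ij}\leq\varrho$ and $|U|\leq Cnd$, it follows that
$$
\log\E e^{t\xi_U}\leq\sum_{i<j}\mu_{ij}(e^{tg_{ij}}-1-tg_{ij})\leq Ct^2nd\log^2d .
$$
By Jensen's inequality,
$$
\E\max_U(\xi_U)_+\leq\frac1t\log\Big(1+\sum_U\E e^{t\xi_U}\Big)\leq Cn\sqrt d\log^2d\leq Cnd^{2/3}.
$$
On the event $|Z|\leq nd$, inequality \eqref{eq:br} gives
$$
D^+-\log E_\varrho\leq\eta D^++\{\ell(\mu)-\ell(T)\}_++Cn\log d+|\zeta'|+\max_U(\xi_U)_+ .
$$
Here $\eta D^+\leq Cnd^{2/3}\log d$. Lemma \ref{lem:num} and the preceding bounds control the means of the other terms. \qed

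\end{document}
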